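# Minimax Regret of Time Series Prediction: Arbitrary Regularizers and Exact Growth Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of an adversarial time series under square loss, where the learner competes with all sequences and each sequence pays a quadratic roughness penalty. Koolen, Malek, Bartlett and Abbasi-Yadkori (2015) found the order of the minimax regret for bounded data and a first-difference penalty, and asked how it depends on the penalty in general. For bounded data, we show that for every penalty, horizon and dimension, the minimax regret lies between $2/\pi$ and $2$ times the value of a log-determinant problem over correlation matrices. Under general linear constraints on the data, it equals the value of a semidefinite program once the dimension exceeds the memory of the problem. For translation-invariant problems, one equation in the Toeplitz symbols gives the growth rate of this value. Finally, for bounded data we find the sharp leading constants for difference penalties of every order.

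## 1 Introduction

A standard way to track a time series without a stochastic model is to compete with the best smooth sequence in hindsight. The forecaster of Vovk (2001) and Azoury and Warmuth (2001), in its kernel form (Gammerman et al., 2004), has regret at most $\log\det(I+K^{-1})$ against a penalty matrix $K$. This bound diverges as $K$ becomes singular, although the minimax regret stays finite. Matching lower bounds are known for worst-case designs (Gaillard et al., 2019), and rates are known for classical smoothness classes (Rakhlin and Sridharan, 2014; Baby and Wang, 2019).

Exact solutions have come from backward induction. Takimoto and Warmuth (2000) treated constant comparators, Bartlett et al. (2015) treated fixed-design regression, and Koolen et al. (2015) treated time series. The last two solutions require a side condition which keeps the predictions inside the range of the data. Koolen et al. verify it for bounded data and $\lambda$ times the first-difference penalty, and obtain regret $\Theta(T/\sqrt{1+\lambda})$. For data with bounded increments or accelerations, they report that the coefficients of their recursion turn negative and oscillate. They leave the following question open: how do the minimax regret and the minimax strategy depend on $K$?

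**This paper.** We replace the backward induction by a convex program over Cholesky pivots. Its solution gives a linear predictor, and its Lagrange multipliers give an adversary. No side condition is needed. We then estimate the program for arbitrary penalties and evaluate it for translation-invariant ones.

**Our Contributions.**

- **Exact finite-time regret, Theorem 2.** For every penalty and every linear data constraint, the program gives the minimax regret when the dimension exceeds an explicit rank $m$. In lower dimensions it is accurate within a factor $m+1$.

- **Every regularizer and dimension, Theorem 3.** For bounded data, a log-determinant problem determines the minimax regret within a factor $\pi$. This includes scalar data, and it includes linear and kernel regression on any fixed design.

- **Toeplitz symbol analysis, Theorem 4.** For translation-invariant problems we find the exact growth rate of the program, including higher-order constraints on the data.

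- **Sharp constants and tuning, Theorem 7.** For bounded data and differences of order $r$, the minimax regret is asymptotic to $T\lambda^{-1/(2r)}/\sin\frac{\pi}{2r}$ in every dimension. Tuning $\lambda$ gives the optimal constant against discrete Sobolev balls.

**Relation to Koolen et al. (2015).** The game is theirs. Their recursion turns out to compute a greedy feasible point of our program. Proposition 6 shows that this point can be suboptimal, and that the linearized recursion has a growing oscillation under constraints of order two or more when $\lambda$ is large. Even for first differences and bounded data, Theorem 7 adds the leading constant to their rate.

## 2 Background

### 2.1 The Prediction Game

In round $t=1,\dots,T$, the learner predicts $a_t\in\mathbb R^d$ and then sees $x_t\in\mathbb R^d$. Let $X\in\mathbb R^{T\times d}$ have rows $x_t$. A known lower triangular matrix $P$ with unit diagonal constrains the data: the rows of $Z=PX$ must satisfy $\|z_t\|\le1$. *Bounded data* means $P=I$.

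Given $K\succeq0$, the benchmark is
$$
\min_{F\in\mathbb R^{T\times d}}\Big\{\|F-X\|^2+\operatorname{tr}(F^\top KF)\Big\}=\operatorname{tr}\big(X^\top(I-H)X\big),\qquad H=(I+K)^{-1},
$$
where matrix norms are Frobenius norms. We allow any $0\preceq H\preceq I$. Taking $H$ to be a hat matrix gives least-squares, ridge or kernel ridge regression on a fixed design.

The difference $z_t-x_t$ is known before round $t$, so predicting $x_t$ is equivalent to predicting $z_t$. With $Q=P^{-\top}(I-H)P^{-1}\succeq0$, the minimax regret is therefore
$$
V_d=\inf_{\text{strategies}}\ \sup_{\|z_1\|,\dots,\|z_T\|\le1}\Big\{\sum_{t=1}^T\|a_t-z_t\|^2-\operatorname{tr}(Z^\top QZ)\Big\}.
$$
It is nondecreasing in $d$, since the adversary may stay in a subspace.

### 2.2 Pivots

Let $\mathcal G_t=\{g\in\mathbb R^T:g_t=1,\ g_i=0\text{ for }i<t\}$. The *pivots* of $N\succeq0$ are
$$
\pi_t(N)=\inf_{g\in\mathcal G_t}g^\top Ng .
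$$
They are monotone, concave and upper semicontinuous in $N$, and $\pi_t(N)\le N_{tt}$. The first-order conditions for the infimum give the usual Cholesky factorization, taken from the last index.

**Lemma 1.** *Let $N\succ0$, and let column $t$ of $G$ be the unique minimizer in $\mathcal G_t$. Then $NG$ is upper triangular and $G^\top NG=\operatorname{Diag}(\pi_1(N),\dots,\pi_T(N))$. In particular, $\det N=\prod_t\pi_t(N)$.*

## 3 Finite-Time Regret as a Convex Program

Write $Y=\operatorname{Diag}(y)$ and define
$$
U=\min\Big\{\sum_ty_t:\ y\ge0,\ \ \pi_t(Q+Y)\ge1\text{ for all }t\Big\}.\tag{3.1}
$$
This is a semidefinite program. Its $t$th constraint says that the principal submatrix of $Q+Y$ on $\{t,\dots,T\}$ dominates $\operatorname{Diag}(1,0,\dots,0)$. We call
$$
m=\max_t\operatorname{rank}Q_{\ge t,<t}\le T/2
$$
the *memory* of the problem.

**Theorem 2.** *For all $H$, $P$, $T$ and $d$,*
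$$
\min\Big\{1,\frac d{m+1}\Big\}\,U\ \le\ V_d\ \le\ U .
$$
*In particular, $V_d=U$ when $d>m$. For any feasible $y$, let $G$ be the matrix of Lemma 1 for $Q+Y$. Then the linear strategy*
$$
a_t=-\sum_{i<t}(G^{-1})_{ti}\,z_i\tag{3.2}
$$
*has regret at most $\sum_ty_t$.*

**Proof on a high level.** The upper bound is a factorization argument of the kind used in $H^\infty$ prediction (Hassibi et al., 1999). For the lower bound, the adversary passes random innovations through $G$. Each innovation is orthogonal to the current forecasts of all remaining data, which makes the norms $\|z_t\|$ deterministic. These forecasts span at most $m$ dimensions. Orthogonal moves were used in a similar way by Abernethy et al. (2008). The details are in Appendix A.

## 4 Bounds for Every Regularizer and Dimension

**Motivation.** Scalar data are the most common case, and a general penalty has large memory. For bounded data, the factor $m+1$ can be replaced by a universal constant. Define
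$$
\Lambda(H)=\max\big\{\operatorname{tr}(H\Sigma)+\log\det\Sigma:\ \Sigma\succ0,\ \operatorname{diag}\Sigma=\mathbf 1\big\}.
$$

**Theorem 3.** *Let $P=I$. For every $0\preceq H\preceq I$ and all $T,d\ge1$,*
$$
\frac2\pi\,\Lambda(H)\ \le\ V_1\ \le\ V_d\ \le\ U\ \le\ 2\,\Lambda(H).
$$
*Moreover, $\Lambda(H)=\min_{y\ge0}\{\sum_ty_t-\log\det(I-H+Y)\}$.*

**Proof on a high level.** The adversary plays the signs of a Gaussian vector with covariance $\Sigma$, as in the rounding of Goemans and Williamson (1995) and Nesterov (1998). The predictability of these signs is bounded through $-\log\det\Sigma$. For the upper bound, we normalize and square the multipliers of the log-determinant problem, and turn them into a feasible point of (3.1). See Appendix B. Log-determinant relaxations and Gaussian rounding have also been used to approximate partition functions (Wainwright and Jordan, 2006; Li and Risteski, 2016).

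**Interpretation.** A linear strategy is always within a factor $\pi$ of minimax. Since $\Lambda$ is invariant under permutations, reordering a fixed design also changes its minimax regret by at most a factor $\pi$.

The constant $2$ cannot be improved. For $H=\mathbf 1\mathbf 1^\top/T$, the choice $y_t=T^{-1/2}$ gives $\Lambda\le\frac12\log T+O(1)$, while the minimax regret is $(1+o(1))\log T$ (Takimoto and Warmuth, 2000).

## 5 Growth Rates for Translation-Invariant Problems

**Setup.** Let $h\ne0$ and $p$ be real polynomials of degrees $r$ and $s$. Assume that $p(0)=1$ and that $p$ has no zeros in the open unit disk. We identify sequences with their generating functions and extend $x$ and $F$ by zero outside $\{1,\dots,T\}$. The data constraint is $\|(p*x)_t\|\le1$ for $t\le T$. The penalty is one of
$$
\sum_{t=1}^{T}\|(h*F)_t\|^2\quad(\textit{free end}),\qquad\qquad\sum_{t=1}^{T+r}\|(h*F)_t\|^2\quad(\textit{pinned end}).
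$$
The main example is
$$
h(w)=\sqrt\lambda\,(1-w)^r,\qquad p(w)=(1-w)^s,\qquad r\ge1.\tag{5.1}
$$
Here $s=0,1,2$ correspond to bounded data, increments and accelerations.

**Regret analysis via Toeplitz symbols.** An integral without limits denotes the average over the unit circle. The symbol of the benchmark is $q=|h|^2/(1+|h|^2)$. Define $\kappa$ by
$$
\int\log\big(q+\kappa|p|^2\big)=0.\tag{5.2}
$$
The left side is continuous and strictly increasing in $\kappa$. It is negative at $0$, and it is positive at $1$ because $\int\log|p|^2=0$. Hence there is a unique solution $\kappa\in(0,1)$.

**Theorem 4.** *In this setting $m\le r+s$, and $U/T\to\kappa$ as $T\to\infty$. If the end is free, or if $h$ and $p$ have no common zero on the unit circle, then*
$$
|U-\kappa T|\le C\qquad\text{for every }T,
$$
*where $C$ depends only on $h$ and $p$. For $d>r+s$, the same statements hold for $V_d$. For smaller $d$, we have $\frac{d}{r+s+1}U\le V_d\le U$.*

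Put $\beta_r=1/\sin\frac\pi{2r}$.

**Corollary 5.** *In example (5.1), as $\lambda\to\infty$,*
$$
\kappa\sim\binom{2s}{s}^{-1}\beta_r\,\lambda^{-1/(2r)} .
$$

Thus the penalty determines the exponent, and the order of the data constraint affects only the constant.

**The coefficient recursion.** In the coordinates $Z$, the recursion of Koolen et al. (2015) starts from $R_T=I-Q$ and sets
$$
R_t=\begin{pmatrix}A_t&b_t\\ b_t^\top&c_t\end{pmatrix},\qquad R_{t-1}=A_t+\frac{b_tb_t^\top}{1-\min\{c_t,0\}}.
$$
Its value is $\sum_ty_t$ with $y_t=\max\{c_t,0\}$. This is Gaussian elimination in $Q+Y$ from the last index, where each $y_t$ is the least nonnegative number that makes the $t$th pivot at least one. It is therefore always feasible for (3.1).

To study its stability, let $f$ be the outer function with $f(0)=1$ and $|f|^2=q+\kappa|p|^2$, and put $g=p/f$. The derivative of the $t$th pivot in $y_i$ is $G_{it}^2$ (Appendix A). At the stationary solution $y\equiv\kappa$ on the whole line, $G_{it}=g_{i-t}$ (Appendix C). The linearized recursion is thus
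$$
\sum_{j\ge0}g_j^2\,\delta_{t+j}=0,\qquad\text{with characteristic function}\quad\Gamma(w)=\sum_{j\ge0}g_j^2w^j .
$$
If $\Gamma$ has no zero in the closed unit disk, its impulse response $1/\Gamma$ decays geometrically. A zero $w\in(-1,0)$ gives the solution $\delta_t=w^t$, which alternates and grows as $t$ decreases.

**Proposition 6.** *Consider example (5.1) with $\lambda$ sufficiently large.*

*(a) For $r=1$, $s=2$, $T=4$ and a pinned end, the value of the recursion is strictly larger than $V_d$ for every $d$.*

*(b) If $s=0$, then $\Gamma$ has no zero in the closed unit disk. If $s\ge2$, then it has a zero in $(-1,0)$.*

## 6 Sharp Constants for Smooth Comparators

We now let $\lambda$ depend on $T$. Let $\operatorname{pen}(F)=\sum_t\|((1-w)^r*F)_t\|^2$, with either end condition. Let $W_d(L)$ be the minimax regret against the constrained benchmark $\min\{\|F-X\|^2:\operatorname{pen}(F)\le L\}$.

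**Theorem 7.** *Fix $r,d\ge1$, let $P=I$, and let $T\to\infty$.*

*(a) If $\lambda\to\infty$ and $\lambda=o(T^{2r})$, then for the penalty $\lambda\operatorname{pen}$,*
$$
V_d\sim\beta_r\,T\lambda^{-1/(2r)}.
$$

*(b) If $L=o(T)$ and $LT^{2r}\to\infty$, then*
$$
W_d(L)\sim(2r+1)\Big(\frac{\beta_rT}{2r}\Big)^{\frac{2r}{2r+1}}L^{\frac1{2r+1}} .
$$
*Strategy (3.2) attains this with an optimal $y$ and $\lambda=\big(\beta_rT/(2rL)\big)^{2r/(2r+1)}$.*

**Interpretation and comparison to kernel forecasting.** The upper bounds here already follow from $\log\det(I+K^{-1})$. The new part is the matching scalar adversary. It shows that in this regime neither a nonlinear strategy nor a direct treatment of the constraint improves the leading constant.

## 7 Conclusions

For bounded data, we determined the minimax regret within a factor $\pi$ for every quadratic regularizer. For general data constraints, we found the exact value and an optimal linear strategy whenever the dimension exceeds the memory, and we computed the growth rate for translation-invariant problems.

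Two limitations remain. For $d\le m$, outside the regime of Theorem 7, we obtain the value only within a factor: $\pi$ for bounded data and $(m+1)/d$ in general. Also, Proposition 6(b) concerns the linearized recursion and does not describe its nonlinear dynamics. None of our regret bounds depends on those dynamics.

## Appendix A. Proof of Theorem 2

**Upper bound.** Let $y$ be feasible. A nonzero vector $g$ with first nonzero entry $g_t$ satisfies $g^\top(Q+Y)g\ge g_t^2$, so $Q+Y\succ0$. Strategy (3.2) has residuals $z_t-a_t=(G^{-1}Z)_t$. By Lemma 1,
$$
\sum_t\|z_t-a_t\|^2\le\sum_t\pi_t(Q+Y)\,\|(G^{-1}Z)_t\|^2=\operatorname{tr}\big(Z^\top(Q+Y)Z\big)\le\operatorname{tr}(Z^\top QZ)+\sum_ty_t .
$$

**Multipliers.** The feasible set of (3.1) is closed and contains the strictly feasible point $2\cdot\mathbf 1$. So a minimizer $y$ exists and satisfies the Karush–Kuhn–Tucker conditions.

Near $y$ the pivots are smooth, and the envelope theorem gives $\partial\pi_t/\partial y_i=G_{it}^2$. Hence there are $\mu_t\ge0$ such that
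$$
\mu_t(\pi_t-1)=0,\qquad\qquad\sum_t\mu_tG_{it}^2\le1\quad\text{with equality if }y_i>0 .\tag{A.1}
$$
For the columns $g^{(t)}$ of $G$, this gives
$$
\sum_t\mu_t\big(1-g^{(t)\top}Qg^{(t)}\big)=\sum_t\mu_t\Big(1-\pi_t+\sum_iy_iG_{it}^2\Big)=\sum_iy_i=U.\tag{A.2}
$$

**The adversary for $d>m$.** Since $(Q+Y)G$ is upper triangular,
$$
Q_{\ge t,<t}\,G_{<t,<t}+(Q+Y)_{\ge t,\ge t}\,G_{\ge t,<t}=0 .
$$
Thus $\operatorname{rank}G_{\ge t,<t}\le m$.

We construct $e_1,\dots,e_T\in\mathbb R^d$ in order. The vectors $\sum_{\tau<t}G_{i\tau}e_\tau$, for $i\ge t$, span at most $m$ dimensions. Choose a unit vector orthogonal to all of them, and let $e_t$ be this vector multiplied by $\sqrt{\mu_t}$ and by a fresh uniform sign.

The adversary plays $z_i=\sum_{t\le i}G_{it}e_t$. Each summand is orthogonal to the sum of the earlier ones. By (A.1), $\|z_i\|^2=\sum_t\mu_tG_{it}^2\le1$.

Given $e_1,\dots,e_{t-1}$, both $a_t$ and $z_t-e_t$ are fixed, and $e_t$ has mean zero. Every learner therefore has expected loss at least $\sum_t\mu_t$. Since $\mathbb E\langle e_t,e_\tau\rangle=0$ for $t\ne\tau$, the expected benchmark is $\sum_t\mu_tg^{(t)\top}Qg^{(t)}$. Now (A.2) gives $V_d\ge U$.

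**Lower dimensions.** Let $d<D=m+1$. In dimension $D$, run a $d$-dimensional strategy on each of the $D$ cyclic windows of $d$ coordinates. The restricted data are admissible. Each coordinate receives $d$ predictions, and we output their average.

The loss is convex, and both the loss and the benchmark are sums over coordinates. Hence $U=V_D\le(D/d)V_d$. ∎

We will also use two estimates for $U$.

**Lemma A.1.** *(a) For every $y\ge0$,*
$$U\le\sum_ty_t+\sum_t\big(1-\pi_t(Q+Y)\big)_+.$$

*(b) Suppose that $g^{(t)}\in\mathcal G_t$ and $\mu_t\ge0$ satisfy $\sum_t\mu_t(g_i^{(t)})^2\le1$ for all $i$. Then*
$$U\ge\sum_t\mu_t\big(1-g^{(t)\top}Qg^{(t)}\big).$$

*Proof.* (a) Increasing $y_t$ by $\delta$ increases the $t$th pivot by $\delta$ and decreases no pivot. So adding $(1-\pi_t)_+$ to each $y_t$ gives a feasible point.

(b) A feasible $y$ satisfies $1-g^{(t)\top}Qg^{(t)}\le\sum_iy_i(g_i^{(t)})^2$. Multiply by $\mu_t$ and sum. ∎

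## Appendix B. Proof of Theorem 3

Here $Q=I-H$. The set of correlation matrices is compact, and the objective tends to $-\infty$ at its singular points. So $\Lambda$ has a maximizer $\Sigma\succ0$.

**Lower bound.** Draw $\xi\sim\mathcal N(0,\Sigma)$ and play $z_t=\operatorname{sign}\xi_t$. The signs of two centered jointly Gaussian variables with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$.

The power series of $\arcsin\rho-\rho$ has nonnegative coefficients. The Schur product theorem therefore gives $\mathbb E zz^\top\succeq\frac2\pi\Sigma$. Since $H\succeq0$,
$$
\mathbb E\,z^\top Qz\le T-\tfrac2\pi\operatorname{tr}(H\Sigma).
$$

Let $v_t=\operatorname{Var}(\xi_t\mid\xi_{<t})$, so that $\prod_tv_t=\det\Sigma$. Two copies of $\xi_t$ drawn independently given $\xi_{<t}$ have correlation $1-v_t$. As $a_t$ is a function of $\xi_{<t}$,
$$
\mathbb E(a_t-z_t)^2\ge1-\mathbb E\big(\mathbb E[z_t\mid\xi_{<t}]\big)^2=1-\tfrac2\pi\arcsin(1-v_t)\ge1+\tfrac2\pi\log v_t .
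$$
The last step is $\arcsin\rho\le-\log(1-\rho)$ on $[0,1)$, which follows by comparing derivatives. Summing over $t$ gives $V_1\ge\frac2\pi\Lambda$.

**The dual formula.** At the maximizer, the derivative in each off-diagonal entry vanishes. Hence $H+\Sigma^{-1}=I+Y$ for a diagonal $Y$, that is, $\Sigma^{-1}=Q+Y$. Since $(\Sigma^{-1})_{tt}\ge1/\Sigma_{tt}=1$, we have $y_t\ge H_{tt}\ge0$. Substitution gives
$$
\Lambda=\sum_ty_t-\log\det(Q+Y).\tag{B.1}
$$
For any other diagonal $Y'$ with $N'=Q+Y'\succ0$, we have $\log\det(N'\Sigma)\le\operatorname{tr}(N'\Sigma)-T$. This rearranges to $\Lambda\le\operatorname{tr}Y'-\log\det N'$, and proves the dual formula.

**Upper bound.** With $y$ as in (B.1), define
$$
\alpha_t=\frac{y_t}{1+y_t},\qquad A=\operatorname{Diag}(\alpha),\qquad B=(I+Y)^{-1}(Q+Y)=Q+AH .
$$
Then (B.1) becomes
$$
\Lambda=\sum_t\big(y_t-\log(1+y_t)\big)-\log\det B.\tag{B.2}
$$

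Since $Q+H=I$, convexity of the square in an eigenbasis of $H$ gives
$$\|Qu+Hu'\|^2\le u^\top Qu+u'^\top Hu'\qquad\text{for all }u,u'.$$
Take $u'=Au$. Together with $H\preceq I$, this yields
$$
BB^\top\preceq N:=Q+AHA\preceq Q+A^2 .
$$
Moreover, $\pi_t(N)\le N_{tt}=1-(1-\alpha_t^2)H_{tt}\le1$. Therefore
$$
\sum_t\big(1-\pi_t(Q+A^2)\big)_+\le\sum_t\big(1-\pi_t(N)\big)\le-\log\det N\le-2\log\det B .
$$
Lemma A.1(a) now gives $U\le\sum_t\alpha_t^2-2\log\det B$.

Finally, $y^2/(1+y)^2\le2(y-\log(1+y))$ for $y\ge0$, again by comparing derivatives. By (B.2), $U\le2\Lambda$. ∎

## Appendix C. Toeplitz Symbol Analysis and Proof of Theorem 4

**Proof strategy.** We cancel the common factor of $h$ and $p$. The remaining symbol is rational and strictly positive, so the boundary effects decay geometrically. Koskela and Kulkarni (2025) similarly remove a unit root to obtain bounded boundary corrections in a privacy analysis.

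Below, $C$, $n_0$ and $\rho<1$ denote constants independent of $T$. They may change from line to line.

### C.1 The Memory

Fix a cut, and let $\ell(M)$ be the rank of the lower left block of $M$. Block multiplication gives $\ell(MM')\le\ell(M)+\ell(M')$. If $M$ and $M_{22}$ are invertible, then $(M^{-1})_{21}=-M_{22}^{-1}M_{21}(M^{-1})_{11}$, so $\ell(M^{-1})\le\ell(M)$.

The matrices $I+K$ and $P$ have bandwidths $r$ and $s$, and $P^{-\top}$ is upper triangular. Hence $\ell(Q)\le r+s$.

### C.2 Spectral Factorization

Write $h=p_0h_1$ and $p=p_0p_1$, where $p_0(0)=1$ and $h_1,p_1$ are coprime. The symbol
$$
S=\frac{|h_1|^2}{1+|h|^2}+\kappa|p_1|^2=\frac{q+\kappa|p|^2}{|p_0|^2}
$$
is strictly positive on the circle. By Jensen's formula and (5.2), $\int\log S=0$. The Fejér–Riesz theorem gives $S=|\psi|^{-2}$, where $\psi$ is real rational, has no zeros or poles in the closed disk, and satisfies $\psi(0)=1$. The functions of Section 5 are $f=p_0/\psi$ and $g=p_1\psi$.

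For square-summable scalar sequences $u,v$ on $\mathbb Z$, define the local costs
$$
j_t(u,v)=v_t^2+(h_1*u+h*v)_t^2+\kappa\,(p_1*u)_t^2 .
$$
Suppose that $u$ vanishes before $t_0$ and $u_{t_0}=1$. Parseval's identity and pointwise minimization over $v$ give
$$
\sum_{t\in\mathbb Z}j_t(u,v)\ \ge\ \int S|u|^2=\|u/\psi\|^2\ \ge\ 1 .\tag{C.1}
$$
The first inequality is an equality for $v=-\bar hh_1u/(1+|h|^2)$. The second is an equality when $u$ is the shift of $\psi$ that starts at $t_0$.

In the finite problem, substitute $u=p_0*x$ and $v=F-x$. Then $z=p_1*u$ up to time $T$. For the free end,
$$
z^\top(Q+\kappa I)z=\min_v\sum_{t=1}^Tj_t(u,v),\tag{C.2}
$$
where $u$ and $v$ vanish at times $t\le0$. Also, $z\in\mathcal G_{t_0}$ if and only if $(u_1,\dots,u_T)\in\mathcal G_{t_0}$.

### C.3 Upper Bound

Pinning the end increases $Q$, so it suffices to treat the free end. Fix $t_0$ with $\pi_{t_0}(Q+\kappa I)<1$. Let $(u,v)$ attain this pivot in (C.2), and put $J_\tau=\sum_{\tau<t\le T}j_t(u,v)\le1$.

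Choose polynomials with $b_1h_1+b_2p_1=1$. Then
$$
u=b_1*(h_1*u+h*v)-b_1*h*v+b_2*(p_1*u).
$$
Since $\kappa>0$, this implies $u_t^2+v_t^2\le C\sum_{t-n_0<i\le t}j_i$.

For $\tau\in[t_0,T]$, set $u$ and $v$ to zero after time $\tau$. The costs up to time $\tau$ do not change. By the preceding bound, the new costs at all later times sum to at most $C(J_{\tau-n_0}-J_\tau)$.

The truncated pair is admissible, so optimality gives $J_\tau\le C(J_{\tau-n_0}-J_\tau)$. Equivalently,
$$
J_\tau\le\frac C{1+C}\,J_{\tau-n_0}.
$$
Iterating yields $J_{T-n_0}\le C\rho^{T-t_0}$. Now truncate at $\tau=T$ and apply (C.1):
$$
1\le\pi_{t_0}(Q+\kappa I)+C\rho^{T-t_0}.
$$
Lemma A.1(a) with $y=\kappa\mathbf 1$ gives $U\le\kappa T+C$.

### C.4 Lower Bound

Let $g^{(t)}_i=g_{i-t}$ and $\mu_t=\|g\|^{-2}$. These satisfy the hypothesis of Lemma A.1(b).

Take the pair $(u,v)$ that attains equality throughout (C.1) with $t_0=t$. Both sequences decay geometrically away from $t$. The first two terms of the local costs sum to $1-\kappa\|g\|^2$. Setting $v$ to zero at times $\le0$ changes this sum by at most $C\rho^t$, and dropping times outside $\{1,\dots,T\}$ only lowers it. For the free end we obtain
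$$
g^{(t)\top}Qg^{(t)}\le1-\kappa\|g\|^2+C\rho^t .
$$
Hence $U\ge\kappa T-C$.

A pinned end adds at most $C\sum_{T-r<i\le T}F_i^2$ to the cost, where $F=u/p_0+v$. If $p_0$ has no zero on the circle, then $F$ also decays geometrically. The addition is then at most $C\rho^{T-t}$, and again $U\ge\kappa T-C$.

For the remaining case we use Szegő's theorem (Grenander and Szegő, 1958). It states that, for integrable $\omega\ge0$, the infimum of $\int\omega|\chi|^2$ over polynomials with $\chi(0)=1$ is $\exp\int\log\omega$.

Given $\varepsilon>0$, choose a real such $\chi$ with $\int(q+\kappa|p|^2)|\chi|^2\le1+\varepsilon$. Repeat the argument with $p_0\chi$ in place of $\psi$ and $p\chi$ in place of $g$. Now $F$ decays geometrically, and $\|p\chi\|\ge1$. We get $U\ge(\kappa-\varepsilon)T-C_\varepsilon$, so $U/T\to\kappa$.

The claims about $V_d$ follow from Theorem 2. ∎

## Appendix D. Proofs of Corollary 5 and Proposition 6

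Let $k=|1-w|^{2r}$ and $\varphi(\varepsilon)=\int\log(1+\varepsilon/k)$. Rescale the angle by $\varepsilon^{1/(2r)}$ and use $k(e^{\mathrm i\theta})\ge(2|\theta|/\pi)^{2r}$ on $[-\pi,\pi]$. Dominated convergence gives
$$
\lim_{\varepsilon\to0}\varepsilon^{-1/(2r)}\varphi(\varepsilon)=\frac1{2\pi}\int_{\mathbb R}\log(1+\omega^{-2r})\,d\omega=\beta_r.\tag{D.1}
$$

**Proof of Corollary 5.** Since $1/q=1+1/(\lambda k)$, equation (5.2) reads
$$\int\log(1+\kappa|p|^2/q)=\varphi(1/\lambda).$$
Using $|p|^2\le4^s$, we obtain
$$
\int\log(1+\kappa|p|^2)\ \le\ \varphi(1/\lambda)\ \le\ \kappa\|p\|^2+\varphi(4^s\kappa/\lambda).
$$
The left inequality forces $\kappa\to0$, so its left side is asymptotic to $\kappa\|p\|^2$. By (D.1), the last term on the right is then $o(\varphi(1/\lambda))$. Thus $\kappa\|p\|^2\sim\varphi(1/\lambda)$, and $\|p\|^2=\binom{2s}s$. ∎

**Proof of Proposition 6.** (a) The matrix $P$ maps $\mathcal G_t$ onto itself, so $Q+Y$ and $I-H+P^\top YP$ have the same pivots. The diagonal of $K^{-1}$ is $(4,6,6,4)/(5\lambda)$. For $y=O(1/\lambda)$, with $y_5=y_6=0$,
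$$
\pi_t(Q+Y)=1-(K^{-1})_{tt}+y_t+4y_{t+1}+y_{t+2}+O(\lambda^{-2}).
$$
The recursion therefore gives $y=(0,2,0,4)/(5\lambda)+O(\lambda^{-2})$, with value $6/(5\lambda)+O(\lambda^{-2})$.

Lemma A.1(a) with $y=(0,1,\frac14,4)/(5\lambda)$ gives $V_d\le U\le21/(20\lambda)+O(\lambda^{-2})$, which is smaller.

(b) Since $f(0)=1$, we have $\|f-1\|^2=\int|f|^2-1\le\kappa\|p\|^2\to0$. Hence each coefficient of $g=p/f$ converges to that of $p$. The inequality $x/(1+x)\le\log(1+x)$ also gives
$$
\kappa\|g\|^2=\int\frac{\kappa|p|^2}{q+\kappa|p|^2}\le\varphi(1/\lambda)\sim\kappa\|p\|^2 .
$$
So $g\to p$ in $\ell^2$. Consequently, uniformly on the closed disk,
$$
\Gamma(w)\ \to\ \sum_{j=0}^s\binom sj^2w^j=(1-w)^s\,\mathsf P_s\Big(\frac{1+w}{1-w}\Big),
$$
where $\mathsf P_s$ is the Legendre polynomial.

For $s=0$ the limit is $1$. For $s\ge2$, $\mathsf P_s$ has a simple zero in $(0,1)$. The limit then changes sign in $(-1,0)$, and so does $\Gamma$ for large $\lambda$. ∎

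## Appendix E. Proof of Theorem 7

### E.1 Upper Bounds

It suffices to treat the free end. Then $K=M^\top M$, where $M$ is the lower triangular Toeplitz matrix of $h=\sqrt\lambda(1-w)^r$, and $\det K=\lambda^T$. The pivots of $Q$ are at most one, so Lemma A.1(a) with $y=0$ gives
$$
U\le-\log\det Q=\log\det(I+MM^\top)-T\log\lambda .
$$

Let $\eta,\eta'$ be independent standard Gaussian white noises on $\mathbb Z$, and put $\xi=\eta+h*\eta'$. The matrix $I+MM^\top$ is the covariance of $(\xi_1,\dots,\xi_T)$ given both noises up to time $0$.

Its determinant is a product of conditional variances. Each is at most the variance of $\xi_t$ given its own infinite past, which equals $\exp\int\log(1+\lambda k)$ by Szegő's theorem. Since $\int\log k=0$, we conclude that
$$
V_d\le U\le T\varphi(1/\lambda).
$$
The same strategy shows $W_d(L)\le T\varphi(1/\lambda)+\lambda L$. Both upper bounds now follow from (D.1), using the stated $\lambda$ in part (b).

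### E.2 A Smooth Pulse

For $b\in H^r(\mathbb R)$, define
$$
I_0(b)=2b(0)-\int_{-\infty}^0b^2,\qquad I_1(b)=\int_{\mathbb R}(b^{(r)})^2 .
$$

**Lemma E.1.** *For every $\beta<\beta_r$, there is $b\in C_c^\infty(\mathbb R)$ with $I_0(b)-I_1(b)>\beta$.*

*Proof.* Let $B$ be the Butterworth polynomial of degree $r$. It is monic, its roots lie in the left half-plane, and $|B(\mathrm i\omega)|^2=1+\omega^{2r}$. Its coefficient of degree $r-1$ is $\sum_{j=1}^r\sin\frac{(2j-1)\pi}{2r}=\beta_r$.

For $\delta\in(0,1)$, define real functions $a,b$ by their Fourier transforms:
$$
1+\hat a(\omega)=\frac{B(\mathrm i\omega)}{\delta^rB(\mathrm i\omega/\delta)},\qquad\hat b=\frac{1+\hat a}{1+\omega^{2r}} .
$$
Then $a$ is supported on $[0,\infty)$, $a(0+)=(1-\delta)\beta_r$, and $b\in H^r$. Since $\int_{-\infty}^0b^2\le\|a-b\|_2^2$, Plancherel's theorem gives
$$
\begin{aligned}
I_0(b)-I_1(b)&\ge\frac1{2\pi}\int_{\mathbb R}\Big(2\operatorname{Re}\hat b-|\hat a-\hat b|^2-\omega^{2r}|\hat b|^2\Big)d\omega\\
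&=\frac1{2\pi}\int_{\mathbb R}\Big(2\operatorname{Re}\hat a+1-\frac{\omega^{2r}}{\omega^{2r}+\delta^{2r}}\Big)d\omega\ \ge\ a(0+).
\end{aligned}
$$
The last step uses Fourier inversion for $t\mapsto a(|t|)$. Choose $\delta$ small. Both functionals are continuous on $H^r$, where $C_c^\infty$ is dense. ∎

### E.3 Lower Bounds

It suffices to treat $d=1$ and the pinned end. Fix $\beta\in(0,\beta_r)$, $\sigma\in(0,1)$, and $b$ as in Lemma E.1, with support in $[-R,R]$. Let $n$ be a scale with $n\to\infty$ and $n=o(T)$. Put $\chi_j=b(j/n)/n$.

Let $e_t=\pm\sigma$ be independent and uniform for $Rn<t\le T-Rn$, and let $e_t=0$ otherwise. Define
$$
F=\chi*e,\qquad u_t=\sum_{j\ge1}\chi_je_{t-j},\qquad x_t=e_t+\bar u_t,
$$
where $\bar u_t$ is $u_t$ clipped to $[-(1-\sigma),1-\sigma]$. Then $|x_t|\le1$, and $F$ is supported in $\{1,\dots,T\}$.

Each $e_t$ is centered and independent of $(a_t,\bar u_t)$. So for any learner and any random comparator $F'$,
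$$
\mathbb E\Big[\sum_t(a_t-x_t)^2-\|F'-x\|^2\Big]\ \ge\ \mathbb E\big[2\langle e,F'\rangle-\|\bar u-F'\|^2\big].\tag{E.1}
$$
Orthogonality of the $e_t$ and convergence of Riemann sums give
$$
\begin{aligned}
\mathbb E\big[2\langle e,F\rangle-\|u-F\|^2\big]&=\frac{\sigma^2T}n\big(I_0(b)+o(1)\big),\\
n^{2r}\,\mathbb E\operatorname{pen}(F)&=\frac{\sigma^2T}n\big(I_1(b)+o(1)\big).
\end{aligned}\tag{E.2}
$$

We have $|u_t-\bar u_t|\le u_t^2/(1-\sigma)$ and $\mathbb Eu_t^4\le3\|\chi\|^4=O(n^{-2})$. Hence $\mathbb E\|u-\bar u\|^2=O(T/n^2)$. As $\mathbb E\|u-F\|^2=O(T/n)$, Cauchy–Schwarz shows that (E.2) remains valid with $\bar u$ in place of $u$.

**Part (a).** Take $n=\lambda^{1/(2r)}$ and $F'=F$. Then (E.1) and (E.2) give $V_1\ge(\sigma^2\beta-o(1))T/n$. Let $\sigma\uparrow1$ and $\beta\uparrow\beta_r$.

**Part (b).** Take $n=(TI_1(b)/L)^{1/(2r+1)}$. The assumptions on $L$ give $n\to\infty$ and $n=o(T)$. By (E.2), $\mathbb E\operatorname{pen}(F)=(\sigma^2+o(1))L$.

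Each of $\langle e,F\rangle$, $\|u\|^2$ and $n^{2r}\operatorname{pen}(F)$ is a quadratic form in independent signs, with bandwidth $O(n)$ and entries $O(1/n)$. The variance of such a form is at most twice the squared Frobenius norm of its matrix. Each therefore has mean $O(T/n)$ and variance $O(T/n)$. By Chebyshev's inequality, $\mathbb P(\operatorname{pen}(F)>L)\to0$.

Let $F'=F$ when $\operatorname{pen}(F)\le L$, and let $F'=0$ otherwise. Compared with $F$, this lowers the right side of (E.1) by at most
$$
\mathbb E\big[(2|\langle e,F\rangle|+\|u\|^2)\,\mathbf 1\{\operatorname{pen}(F)>L\}\big]=o(T/n),
$$
by Cauchy–Schwarz. Thus $W_1(L)\ge(\sigma^2I_0(b)-o(1))\,T/n$.

The inequality of arithmetic and geometric means gives
$$
I_0(b)\ge\beta+I_1(b)\ge(2r+1)\Big(\frac\beta{2r}\Big)^{\frac{2r}{2r+1}}I_1(b)^{\frac1{2r+1}} .
$$
Substituting the value of $n$ cancels $I_1(b)$. Letting $\sigma\uparrow1$ and $\beta\uparrow\beta_r$ completes the proof. ∎
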